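# Gradual rank increase past the interpolation threshold: a cube-root law for low-rank tensor recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradual rank increase (GRI) has been observed to protect iterative hard thresholding against an overestimated multilinear rank. We ask how the final error depends on the speed at which the rank is raised, when the target model has more parameters than there are measurements. For tensors of order at least three and a number of Gaussian measurements proportional to the ambient dimension, we compute the exact asymptotic error of the SeMPIHT algorithm along any prescribed rank profile. If the rank grows linearly during $T$ iterations, the squared error settles at $e^{-\Theta(T)}$ times the signal energy plus $\Theta(T^{1/3})$ times the noise energy. Thus GRI does stabilize the error, but at a level which diverges as the increase becomes more gradual. We also prove a nonasymptotic cube-root law for descent methods, however they choose their modal subspaces. It covers unit rank increments and applies to SeMPIHT with a simple safeguard. Finally, a single jump from a small rank to the target comes arbitrarily close to the smallest error of any solution of the overparameterized problem.

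**Key words.** low-rank tensor recovery, multilinear rank, iterative hard thresholding, continuation, double descent

**AMS subject classifications.** 15A69, 60B20, 90C26

## 1. Introduction

We study the estimation of a tensor $\mathcal X^\star\in\mathbb R^{N\times\cdots\times N}$ of order $P\ge3$ from measurements $\mathbf y=\mathbf A\mathcal X^\star+\mathbf e\in\mathbb R^M$, when the model rank has been set too high.

Tensors are treated as vectors of $\mathbb R^{N^P}$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or tensor and the operator norm of a matrix. Let $\mathcal P_R$ be the set of products $\Pi=\Pi^{(1)}\otimes\cdots\otimes\Pi^{(P)}$ of orthogonal projectors of rank $R$ on $\mathbb R^N$. The union of their ranges is the set $\mathcal L_R$ of tensors with multilinear rank at most $(R,\dots,R)$. The recovery problem is

$$\min_{\mathcal X\in\mathcal L_R}J(\mathcal X),\qquad J(\mathcal X)=\|\mathbf y-\mathbf A\mathcal X\|^2. \tag{1}$$

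The model has $R^P+O(N^2)$ degrees of freedom, so its size relative to the data is measured by $\gamma(R)=R^P/M$. We call $\gamma=1$ the *interpolation threshold*.

Goulart and Favier [8] address (1) with SeMPIHT, an iterative hard thresholding (IHT) algorithm based on sequentially optimal modal projections (SeMP). They combine it with gradual rank increase (GRI), which raises $R$ along the iterations until a target is reached. In their experiments, a target beyond the recovery regime degrades the fixed-rank algorithm severely, whereas under GRI the error levels off. They conjecture that, once the measurements no longer suffice, the iterates stop at a local minimum near their starting point [8, sec. 5.2].

This raises a question: *at what level does the error stabilize, and is it safer to increase the rank more slowly?* We show that slow increase is harmful, and we find the exact exponent.

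### 1.1. Overview of earlier work

Rank-increasing heuristics are common in tensor completion [11, 21]. Related stagewise methods have guarantees for sparse vectors [4] and matrices [10], in regimes where every model visited is identifiable. Analyses of tensor IHT [17], and of Riemannian methods with an overestimated multilinear rank [13], assume restricted isometry at the working rank. They therefore stop short of $\gamma=1$. Beyond the threshold, stability is known for other mechanisms, such as $\ell_1$ minimization [20] and factorized gradient descent from a small initialization [12, 18]. We know of no error analysis of rank continuation across the threshold.

The closest results concern linear regression with a *fixed* set of Gaussian features. There, minimum-norm least squares multiplies the noise energy by $\min\{\gamma,1\}/|1-\gamma|$, which is the double descent curve [3, 9]. No interpolant does better [15], and the gradient dynamics are known [2]. In our problem the subspace grows during the optimization and is selected from the data.

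The exponent can be guessed by the freeze-out argument of Kibble–Zurek theory [22]. At $\gamma=1-s$, least squares amplifies the noise energy by about $1/s$, and gradient descent needs about $s^{-2}$ iterations to reach it. If the rank grows during $T$ iterations, about $sT$ of them remain before the threshold. The iterates should thus stop following least squares at $s\approx T^{-1/3}$. Our proofs do not rely on this heuristic.

### 1.2. Contributions and organization

Section 2 fixes the setting. Section 3 gives the exact asymptotic error of unmodified SeMPIHT along a rank profile, and the resulting cube-root law. Its main ingredient is a positivity property, which shows that SeMP asymptotically keeps every subspace it has selected. Section 4 bounds the error of all local minima and proves the law for general descent methods, with $T$ as large as $N^{4/3}$. Section 5 shows that a single rank jump removes the loss. Section 6 concludes, and the longer proofs are in the appendices.

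## 2. SeMPIHT with gradual rank increase

### 2.1. The iteration

A matrix attached to mode $p$ is identified with its action on tensors through that mode. The SeMP operator [8, 19] is $\mathcal S_R(\mathcal V)=Q_P\cdots Q_1\mathcal V$, where $Q_p$ maximizes $\|Q\,Q_{p-1}\cdots Q_1\mathcal V\|$ among the orthogonal projectors $Q$ of rank $R$ in mode $p$. Ties are broken arbitrarily. Given ranks $R_1\le R_2\le\cdots$ and step sizes $\mu_k$, SeMPIHT starts at $\mathcal X_0=0$ and computes

$$\mathcal G_k=\mathbf A^T(\mathbf y-\mathbf A\mathcal X_{k-1}),\qquad \mathcal V_k=\mathcal X_{k-1}+\mu_k\mathcal G_k,\qquad \mathcal X_k=\mathcal S_{R_k}(\mathcal V_k). \tag{2}$$

The *linear profile of duration $T$* is

$$R_k=\lceil R_{\max}\min\{k/T,1\}\rceil. \tag{3}$$

It contains both GRI schemes of [8, sec. 4], with the stopping test turned off. Unit increments with $K$ iterations per rank correspond to $T=KR_{\max}$. A predefined profile which reaches its target at a given iteration corresponds to a fixed $T$. The choice $T=1$ is SeMPIHT without GRI.

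### 2.2. The measurement model

Fix $P\ge3$ and $\rho\in(0,1)$, and let $M=\lfloor\rho N^P\rfloor$. The entries of $\mathbf A$ are independent $\mathcal N(0,1/M)$ variables. The target rank is $R_{\max}=\lceil aN\rceil$, where $a\le1$ is fixed and

$$\bar\gamma=a^P/\rho>1.$$

The pair $(\mathcal X^\star,\mathbf e)\ne0$ is deterministic and may depend on $N$. Random pairs independent of $\mathbf A$ are covered by conditioning. Put

$$\bar\sigma^2=\|\mathbf e\|^2+\|\mathcal X^\star\|^2,\qquad \sigma^2=\|\mathbf e\|^2+\operatorname{dist}(\mathcal X^\star,\mathcal L_{R_{\max}})^2 .$$

We call $\mathcal X^\star$ *compressible* if $\operatorname{dist}(\mathcal X^\star,\mathcal L_{R_0})=o(\bar\sigma)$ for some positive integer $R_0=o(N)$. This includes tensors of bounded rank and the type-2 (T2) tensors of [8] with a fixed decay exponent $\varphi>1/2$.

Limits are taken as $N\to\infty$, and $o_{\mathbb P}$ refers to convergence in probability. The positive constants $c,C$ may change from line to line.

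## 3. Exact asymptotic error

Suppose that $R_k/N\to a_k$, where $0<a_1\le a_2\le\cdots\le1$. Set $\gamma_k=a_k^P/\rho$, $\gamma_0=0$, and $\delta_k=\gamma_k-\gamma_{k-1}$.

The limit is described by a deterministic recursion on finite words whose letters are positive integers. Write $\emptyset$ for the empty word, $jw$ for the word $w$ preceded by $j$, and $1_w$ for the indicator of $w$. For a function $x$ on words, let

$$(Fx)(w)=x(w)-\sum_j\sqrt{\delta_j}\,x(jw).$$

For $\iota\in\{0,1\}$, start from $x_0=1_\emptyset$, write $r_k=Fx_k$, and define

$$\begin{aligned}x_k(\emptyset)&=x_{k-1}(\emptyset)-\iota\mu_k r_{k-1}(\emptyset),\\ x_k(jw)&=x_{k-1}(jw)+\mu_k\big(\sqrt{\delta_j}\,r_{k-1}(w)-r_{k-1}(jw)\big)\quad(j\le k),\end{aligned} \tag{4}$$

with $x_k(jw)=0$ for $j>k$. Each $x_k$ has finite support. Indicating $\iota$ by a superscript, put

$$b_k=\sum_w x^1_k(w)^2,\qquad v_k=\sum_{w\ne\emptyset}x^0_k(w)^2 .$$

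**Theorem 1.** *Let $\mathcal X^\star$ be compressible, and let the step sizes be fixed numbers with $0<\mu_k<1/(1+\gamma_k)$. For every fixed $k$, the iterates (2) satisfy*

$$\|\mathcal X_k-\mathcal X^\star\|^2=b_k\|\mathcal X^\star\|^2+v_k\|\mathbf e\|^2+o_{\mathbb P}(\bar\sigma^2).$$

*Proof.* See Appendix A. ∎

Our main result evaluates the two coefficients for a linear profile.

**Theorem 2** (cube-root law). *Use the profile (3) and a constant step size $0<\mu<1/(1+\bar\gamma)$. For all $k\ge T\ge1$,*

$$b_k\ge(1-1/\bar\gamma)(1-\mu)^{2(T-1)}. \tag{5}$$

*Moreover, there are $c,C>0$, depending only on $P,\rho,a,\mu$, such that for all $k\ge T\ge C$,*

$$b_k\le e^{-cT},\qquad c\,T^{1/3}\le v_k\le C\,T^{1/3}. \tag{6}$$

*Proof.* See Appendix C. ∎

Without GRI, (5) shows that a fixed fraction of the signal energy is lost even in the absence of noise. GRI removes this loss exponentially fast, which accounts for its benefit at a high signal-to-noise ratio. It also introduces the factor $T^{1/3}$, which persists at every later iteration.

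Let $S=\|\mathcal X^\star\|^2/\|\mathbf e\|^2$ be large. By (5) and (6), the best linear profile has duration of order $\log S$, and its limiting squared error is of order $(\log S)^{1/3}\|\mathbf e\|^2$. These results are compatible with the robustness seen in [8, Fig. 6(c)], where $T=26$ and hence $T^{1/3}<3$.

## 4. Unit increments and general descent methods

Theorems 1 and 2 let $N$ grow before $T$. We now allow $T$ to grow with $N$, and we drop compressibility. In this section we assume $\sigma\ge N^{-\log N}\bar\sigma$, which permits any polynomial signal-to-noise ratio.

### 4.1. Least squares on all modal subspaces

For $\Pi\in\mathcal P_R$, let $\mathbf A_\Pi$ be the restriction of $\mathbf A$ to the range of $\Pi$. Among the minimizers of $J$ on that range, let $\mathcal Z_\Pi$ be the one nearest to $\mathcal X^\star$. Put $\sigma_\Pi^2=\|\mathbf e\|^2+\|\mathcal X^\star-\Pi\mathcal X^\star\|^2$, so that $\sigma\le\sigma_\Pi\le\bar\sigma$ if $R\le R_{\max}$.

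For one fixed subspace, the following formulas are classical [3, 9]. For $P\ge3$ they hold simultaneously on all modal subspaces, because these have only $O(N^2)$ parameters.

**Lemma 3.** *For large $N$, the following holds with probability at least $1-e^{-N^2}$. We have $\|\mathbf A\|\le3+\rho^{-1/2}$. For every $R\le R_{\max}$ such that $\gamma=\gamma(R)$ satisfies $\gamma\ge\frac12$ and $|1-\gamma|\ge\frac12N^{-4/9}$, and every $\Pi\in\mathcal P_R$:*

*(a) all $\min\{R^P,M\}$ singular values of $\mathbf A_\Pi$ are at least $|1-\sqrt\gamma|/2$;*

*(b) $\|\mathcal Z_\Pi-\Pi\mathcal X^\star\|^2=(1+o(1))\,\dfrac{\min\{\gamma,1\}}{|1-\gamma|}\,\sigma_\Pi^2$;*

*(c) $J(\mathcal Z_\Pi)=(1+o(1))\,(1-\gamma)_+\,\sigma_\Pi^2$.*

*The $o(1)$ terms are uniform.*

*Proof.* See Appendix B. ∎

**Corollary 4.** *On this event, let $R$ be as in Lemma 3. Let $\mathcal X$ be a local minimizer of (1), or a fixed point of (2) at rank $R$ for any step size $\mu>0$. Then*

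$$\|\mathcal X-\mathcal X^\star\|^2\ge(1-o(1))\frac{\min\{\gamma,1\}}{|1-\gamma|}\,\sigma^2 .$$

*If $\gamma>1$, then also $\mathbf A\mathcal X=\mathbf y$.*

*Proof.* By convexity, a local minimizer minimizes $J$ on the range of any $\Pi\in\mathcal P_R$ that fixes it. A fixed point satisfies $\mathcal X=\Pi(\mathcal X+\mu\mathcal G)$ for some $\Pi\in\mathcal P_R$, where $\mathcal G=\mathbf A^T(\mathbf y-\mathbf A\mathcal X)$. Hence $\Pi\mathcal X=\mathcal X$ and $\Pi\mathcal G=0$, so it also minimizes $J$ on the range of $\Pi$. Now apply (b) and (c). ∎

Unit increments visit a rank with $\frac12N^{-4/9}\le1-\gamma\le N^{-4/9}$. If each stage is run to a fixed point, the squared error at that rank is at least $(1-o(1))N^{4/9}\sigma^2$, whatever the step sizes and initialization. Just below the threshold there is no accurate local minimum at which to stop.

### 4.2. The law for descent runs

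**Definition 5.** *Let $\kappa\in(0,1]$. A $\kappa$-descent run consists of projectors $\Pi_k\in\mathcal P_{R_k}$, tensors $\mathcal X_k=\Pi_k\mathcal X_k$, and numbers $\mu_k\ge\kappa$, with $\mathcal X_0=0$ and $\Pi_0=0$, such that*

$$J_{k-1}-J_k\ge\kappa\left(\mu_k\|\Pi_{k-1}\mathcal G_k\|^2+\mu_k^{-1}\|\Delta_k\|^2\right). \tag{7}$$

*Here $J_k=J(\mathcal X_k)$, $\Delta_k=\mathcal X_k-\mathcal X_{k-1}$, and $\mathcal G_k$ is as in (2).*

The projectors may depend on the data in any way.

**Lemma 6.** *Suppose that $\mathcal X_k=\Pi_k\mathcal V_k$ with $\Pi_k\in\mathcal P_{R_k}$, and that for some $\underline\mu>0$ and $\beta\in(0,1)$,*

$$\|\Pi_k\mathcal V_k\|\ge\|\Pi_{k-1}\mathcal V_k\|,\qquad \mu_k\ge\underline\mu,\qquad \mu_k\|\mathbf A\Delta_k\|^2\le\beta\|\Delta_k\|^2. \tag{8}$$

*Then the iterates form a descent run with $\kappa=\min\{\underline\mu,1-\beta\}$.*

*Proof.* The first condition says that $\|\mu_k\mathcal G_k-\Delta_k\|\le\mu_k\|(I-\Pi_{k-1})\mathcal G_k\|$. Squaring gives
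$$2\langle\mathcal G_k,\Delta_k\rangle\ge\mu_k\|\Pi_{k-1}\mathcal G_k\|^2+\mu_k^{-1}\|\Delta_k\|^2.$$
Insert this in $J_{k-1}-J_k=2\langle\mathcal G_k,\Delta_k\rangle-\|\mathbf A\Delta_k\|^2$. ∎

The first condition in (8) is automatic for IHT with exact projection onto $\mathcal L_{R_k}$. SeMP is only quasi-optimal [7, 19], but a safeguard enforces it: whenever the SeMP projector fails the test, replace it by any element of $\mathcal P_{R_k}$ whose range contains that of $\Pi_{k-1}$.

The other two conditions hold for a fixed step $\mu\le\beta/\|\mathbf A\|^2$. They also hold for steps in the adaptive interval of [8, eq. (31)], once its upper end is multiplied by $\beta$.

**Theorem 7.** *Let $L=1+\log(\bar\sigma/\sigma)$. There are $c,C>0$, depending only on $P,\rho,a,\kappa$, such that the following holds on the event of Lemma 3. If $CL\le T\le N^{4/3}$, every $\kappa$-descent run along the profile (3) has these properties.*

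*(a) It converges to a solution of $\mathbf A\mathcal X=\mathbf y$. If $T^{-1/3}\le s\le c$ and $\gamma(R_k)\ge1+2s$, then for all $l\ge k$,*
$$\|\mathcal X_l-\mathcal X_k\|^2\le Cs^{-1}e^{-cs^3T}\bar\sigma^2 .$$

*(b) For all $k\ge T$, $\;\|\mathcal X_k-\mathcal X^\star\|^2\ge c\,(T/L)^{1/3}\sigma^2$.*

*(c) If all $\mu_k\le1/\kappa$, then for all $k\ge T$, $\;\|\mathcal X_k-\mathcal X^\star\|^2\le C\,T^{1/3}\bar\sigma^2$.*

*Proof.* See Appendix B. ∎

Part (a) establishes, for descent runs, the stabilization reported in [8]. The estimate freezes just past the threshold, so further rank increases have almost no effect. In particular, the error has no second descent.

At a fixed signal-to-noise ratio, (b) and (c) match. Unit increments with a fixed number of iterations per rank and bounded steps then give a final squared error of order $N^{1/3}\|\mathbf e\|^2$.

Part (b) also applies to noiseless T2 tensors when $a<1$. The smallest singular value of their unfoldings is at least $N^{-P\varphi}$ times that of an $N\times N^{P-1}$ Gaussian matrix, so $L=O(\log N)$ with high probability. With unit increments, the final squared error therefore exceeds that of the best approximation at the target rank by a factor of at least $c(N/\log N)^{1/3}$.

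## 5. Performance improvement with a single rank jump

The signal is learned at low rank, whereas the noise is amplified near $\gamma=1$. This suggests waiting at a low rank and then skipping the threshold.

**Proposition 8.** *In Theorem 1, let $T\ge2$, $a_k=a_1$ for $k<T$, and $a_k=a$ for $k\ge T$, where $\gamma_1\le1/2$. Use a constant step size $0<\mu<1/(1+\bar\gamma)$. Then, with $c>0$ depending only on $\mu$ and $\bar\gamma$,*

$$b_k\le e^{-c(T-1)}\quad(k\ge T),\qquad \lim_{k\to\infty}v_k\le\frac1{\bar\gamma-1}+\frac{4\gamma_1}{1-\gamma_1}.$$

*Proof.* See Appendix C. ∎

By Corollary 4, every solution of (1) at the target rank has squared error at least $(1-o(1))\|\mathbf e\|^2/(\bar\gamma-1)$. With $\gamma_1$ small and $T$ large, the jump therefore comes arbitrarily close to the best solution that could be selected with knowledge of $\mathcal X^\star$.

## 6. Conclusions

Raising the rank gradually removes the bias of an overparameterized fit and makes the estimate insensitive to the target rank. It also retains the noise fitted near the interpolation threshold, whose energy grows as the cube root of the duration of the increase. Under Gaussian sensing, iterations should be spent at low rank and the threshold should be crossed quickly.

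For unmodified SeMPIHT we have proved the law with prescribed step sizes, in the limit $N\to\infty$ at each fixed $T$. For $T$ of order $N$ we use the descent condition, and we have not shown that SeMP satisfies it without the safeguard. That question remains open, as do the constant in front of $T^{1/3}$ and the extension to tensor completion.

## Appendix A. Proof of Theorem 1

Normalize $\bar\sigma=1$. In this appendix, constants may depend on $k$, the profile, and the step sizes.

Let $\ell_j$ be the isometry on square-summable functions of words that maps $1_w$ to $1_{jw}$. Thus $(\ell_j^*x)(w)=x(jw)$. Put $D_j=\sqrt{\delta_j}\,I-\ell_j^*$. Since $F1_\emptyset=1_\emptyset$ and $F\ell_j=-D_j^*$, recursion (4) gives

$$r_k=r_{k-1}-\iota\mu_kr_{k-1}(\emptyset)1_\emptyset-\mu_k\sum_{j\le k}D_j^*D_jr_{k-1},\qquad \ell_j^*x_k=D_j\sum_{l=j}^k\mu_lr_{l-1}. \tag{9}$$

The first lemma will imply that directions already in the model carry more energy than unused ones.

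**Lemma 9.** *For either value of $\iota$, the functions $x_k$ and $r_k$ are nonnegative, and $x_k(\emptyset)\ge\prod_{l\le k}(1-\mu_l)$. If $j<k$ and $\delta_j>0$, then*

$$\|\ell_j^*x_k\|^2>\delta_j\mu_k^2\|r_{k-1}\|^2. \tag{10}$$

*Proof.* We have $D_j^*D_j=\delta_jI-\sqrt{\delta_j}(\ell_j+\ell_j^*)+\ell_j\ell_j^*$, and $\ell_j\ell_j^*$ projects onto the words beginning with $j$. The matrix taking $r_{k-1}$ to $r_k$ therefore has nonnegative off-diagonal entries. Its diagonal entries are at least $1-\mu_k(1+\gamma_k)>0$. Hence $r_k\ge0$ and $r_k(\emptyset)>0$.

Substituting $r_{k-1}(jw)=(Fx_{k-1})(jw)$ in (4) gives, for $j\le k$,

$$x_k(jw)=\mu_k\sqrt{\delta_j}\,r_{k-1}(w)+(1-\mu_k)x_{k-1}(jw)+\mu_k\sum_i\sqrt{\delta_i}\,x_{k-1}(ijw).$$

By induction, $x_k\ge0$ on nonempty words. It follows that $r_k(\emptyset)\le x_k(\emptyset)$, which yields the bound on $x_k(\emptyset)$.

The display also gives $x_k(jw)\ge\mu_k\sqrt{\delta_j}\,r_{k-1}(w)\ge0$. If $j<k$ and $\delta_j>0$, this inequality at iteration $k-1$ shows that $x_{k-1}(j)>0$. At iteration $k$ it is therefore strict for $w=\emptyset$. Squaring and summing over $w$ proves (10). ∎

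Choose $\mathcal X^\circ\in\mathcal L_{R_0}$ with $R_0=o(N)$ and $\|\mathcal X^\star-\mathcal X^\circ\|=o(1)$. In this appendix, $\Pi_0$ is a fixed element of $\mathcal P_{R_0}$ whose range contains $\mathcal X^\circ$. A *flag* is a sequence $\Pi_l\in\mathcal P_{R_l}$, $0\le l\le k$, with increasing ranges in every mode. Each flag defines a linear iteration

$$\mathcal Y_0=0,\qquad \mathbf r_l=\mathbf e+\mathbf A(\mathcal X^\circ-\mathcal Y_l),\qquad \mathcal U_l=\mathcal Y_{l-1}+\mu_l\mathbf A^T\mathbf r_{l-1},\qquad \mathcal Y_l=\Pi_l\mathcal U_l. \tag{11}$$

**Lemma 10.** *There are a number $\nu=O(1)$ and, for each choice of $\Pi_1,\dots,\Pi_{k-1}$, a symmetric matrix $\Gamma$ with*

$$\Gamma=\Pi_{k-1}\Gamma\Pi_{k-1}\succeq c\,\Pi_{k-1}/M,$$

*such that*

$$\|\mathcal Y_k-\mathcal X^\circ\|^2=b_k\|\mathcal X^\circ\|^2+v_k\|\mathbf e\|^2+o_{\mathbb P}(1), \tag{12}$$

$$\|Q\,\mathcal U_k\|^2=\frac{\nu}{M}\|Q\|_F^2+\operatorname{tr}(Q\Gamma Q^T)+o_{\mathbb P}(1). \tag{13}$$

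*The errors are uniform over all flags and all $Q=Q_1\otimes\cdots\otimes Q_P$ with $\|Q_p\|\le1$.*

*Proof. Step 1: a fixed flag.* Let $E_0$ be a line in the range of $\Pi_0$ that contains $\mathcal X^\circ$. Define mutually orthogonal spaces $E_j$ by requiring $E_0\oplus\cdots\oplus E_j$ to be the range of $\Pi_j$ for $j\ge1$. Then $\dim E_j/M\to\delta_j$ for $j\ge1$.

The restrictions $\mathbf A_j$ of $\mathbf A$ to these spaces are independent Gaussian matrices. Let $\mathbf u$ be the single column of $\mathbf A_0$, oriented so that $\mathbf A\mathcal X^\circ=\|\mathcal X^\circ\|\mathbf u$. Put $\mathbf W_j=\mathbf A_j\mathbf A_j^T$ for $j\ge1$. Then

$$\mathbf r_0=\mathbf e+\|\mathcal X^\circ\|\mathbf u,\qquad \mathbf r_l=\Big(I-\mu_l\mathbf u\mathbf u^T-\mu_l\sum_{j=1}^l\mathbf W_j\Big)\mathbf r_{l-1}.$$

Independent real Wishart matrices are asymptotically free, by orthogonal invariance [5], and $\mathbf W_j$ has the free Poisson limit law of rate $\delta_j$. The operators $D_j^*D_j$ are free with these same laws in the state $\langle1_\emptyset,\cdot\,1_\emptyset\rangle$ [16, Lectures 7 and 13]. Thus, for every noncommutative polynomial $q$,

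$$M^{-1}\operatorname{tr}q(\mathbf W_1,\dots,\mathbf W_k)\to\tau(q):=\langle1_\emptyset,\,q(D_1^*D_1,\dots,D_k^*D_k)1_\emptyset\rangle$$

in probability. Joint orthogonal invariance then gives $\mathbf z^Tq(\mathbf W)\mathbf z'=\tau(q)\langle\mathbf z,\mathbf z'\rangle+o_{\mathbb P}(1)$ for $\mathbf z,\mathbf z'\in\{\mathbf e,\mathbf u\}$. Also $\|\mathbf u\|\to1$ and $\langle\mathbf u,\mathbf e\rangle\to0$ in probability.

Comparing with (9), we obtain by induction

$$\mathbf r_l=q_l^0(\mathbf W)\mathbf e+\|\mathcal X^\circ\|\,q_l^1(\mathbf W)\mathbf u+o_{\mathbb P}(1),$$

where the deterministic polynomials $q^\iota_l$ satisfy $q_l^\iota(D_1^*D_1,\dots,D_k^*D_k)1_\emptyset=r_l^\iota$.

For $1\le j\le k$, the component of $\mathcal Y_k$ in $E_j$ is $\mathbf A_j^T\sum_{l=j}^k\mu_l\mathbf r_{l-1}$. By (9), its squared norm is

$$\|\mathbf e\|^2\|\ell_j^*x_k^0\|^2+\|\mathcal X^\circ\|^2\|\ell_j^*x_k^1\|^2+o_{\mathbb P}(1). \tag{14}$$

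Likewise, the coordinate of $\mathcal X^\circ-\mathcal Y_k$ along $E_0$ is $\|\mathcal X^\circ\|x_k^1(\emptyset)+o_{\mathbb P}(1)$. This proves (12) for a fixed flag.

All these quantities are bounded by polynomials in $\|\mathbf A\|$, whose moments are bounded, so the formulas also hold in expectation. Their errors do not depend on the flag, since the decompositions given by two flags are related by a rotation fixing $E_0$.

*Step 2: second moments.* Let $E_\perp$ be the orthogonal complement of $E_0\oplus\cdots\oplus E_{k-1}$. The law of $\mathcal U_k$ is invariant under separate orthogonal transformations of $E_1,\dots,E_{k-1},E_\perp$. The restriction of $\mathbf A$ to $E_\perp$ is independent of $\mathbf r_{k-1}$. Consequently,

$$\mathbb E[\mathcal U_k\mathcal U_k^T]=\frac\nu MI+\sum_{j=0}^{k-1}\lambda_j\operatorname{proj}_{E_j},$$

where $\lambda_j\ge-\nu/M$ and

$$\nu=\mu_k^2\,\mathbb E\|\mathbf r_{k-1}\|^2=\mu_k^2\big(\|\mathbf e\|^2\|r^0_{k-1}\|^2+\|\mathcal X^\circ\|^2\|r^1_{k-1}\|^2\big)+o(1).$$

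The tensors $\mathcal U_k$ and $\mathcal Y_k$ have the same component in $E_j$ for $j<k$. Since $\|\mathbf e\|^2+\|\mathcal X^\circ\|^2\to1$, equations (10) and (14) give $\lambda_j\ge c/M$ whenever $1\le j<k$ and $\delta_j>0$.

The part of the range of $\Pi_{k-1}$ orthogonal to these spaces has dimension $o(M)$. Add $(\nu+c)/M$ times its projector to $\sum_j\lambda_j\operatorname{proj}_{E_j}$, and call the result $\Gamma$. The added matrix has trace $o(1)$. Hence $\Gamma$ has the stated properties, and (13) holds in expectation, uniformly in $Q$ and the flag.

*Step 3: uniformity.* The event $\|\mathbf A\|\le3+\rho^{-1/2}$ fails with probability at most $e^{-cM}$. On it, the left sides of (12) and (13) are $C$-Lipschitz in operator norm as functions of $\mathbf A$, of the modal projectors, and of the $Q_p$.

Extend each of them to a $C$-Lipschitz function of all matrices $\mathbf A$ in Frobenius norm. This changes its mean by $o(1)$. By Gaussian concentration, it deviates from its mean by more than $\varepsilon$ with probability at most $2e^{-c\varepsilon^2M}$.

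The flags and the $Q_p$ have an $\varepsilon$-net in operator norm of size at most $(C/\varepsilon)^{CN^2}$. Since $P\ge3$, we have $N^2=o(M)$. A union bound for each fixed $\varepsilon>0$ completes the proof. ∎

*Proof of Theorem 1.* We construct by induction a data-dependent flag for which $\|\mathcal X_k-\mathcal Y_k\|=o_{\mathbb P}(1)$. The theorem then follows from the uniformity of (12).

Suppose the flag has been constructed up to index $k-1$. Then $\|\mathcal V_k-\mathcal U_k\|=o_{\mathbb P}(1)$. Let $Q_1,\dots,Q_P$ be the projectors selected by SeMP for $\mathcal V_k$. Suppose further that $\Pi_k^{(1)},\dots,\Pi_k^{(p-1)}$ have been chosen, extending the flag in their modes, so that

$$\mathcal V':=Q_{p-1}\cdots Q_1\mathcal V_k=\Pi_k^{(p-1)}\cdots\Pi_k^{(1)}\mathcal U_k+o_{\mathbb P}(1).$$

These $\Pi_k^{(q)}$ act as the identity on the range of $\Gamma$. Thus (13) gives, uniformly over $N\times N$ matrices $Q$ of norm at most one acting in mode $p$,

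$$\|Q\mathcal V'\|^2=\frac{\nu R_k^{p-1}N^{P-p}}{M}\|Q\|_F^2+\operatorname{tr}(Q\Gamma Q^T)+o_{\mathbb P}(1). \tag{15}$$

Here $\|Q\|_F$ is the norm of the $N\times N$ matrix, and traces involving $\Gamma$ are taken on the tensor space.

The first term of (15) is the same for all projectors of rank $R_k$. The second equals $\operatorname{tr}\Gamma$ if the range of the projector contains that of $\Pi_{k-1}^{(p)}$. Since $Q_p$ is a maximizer,

$$\operatorname{tr}((I-Q_p)\Gamma)=o_{\mathbb P}(1). \tag{16}$$

For $k\ge2$, the bound $\Gamma\succeq c\,\Pi_{k-1}/M$ now yields $\operatorname{tr}((I-Q_p)\Pi_{k-1}^{(p)})=o_{\mathbb P}(N)$, with the trace taken on $\mathbb R^N$. For $k=1$ this holds because $R_0=o(N)$.

The range of $Q_p$ meets the kernel of $\Pi_{k-1}^{(p)}$ in dimension at least $R_k-R_{k-1}$. Define $\Pi_k^{(p)}$ by adjoining a subspace of that dimension, taken from this intersection, to the range of $\Pi_{k-1}^{(p)}$. Then

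$$\|Q_p-\Pi_k^{(p)}\|_F^2=2\operatorname{tr}\big((I-Q_p)\Pi_{k-1}^{(p)}\big)=o_{\mathbb P}(N).$$

Apply (15) with $Q=Q_p-\Pi_k^{(p)}$. Its first term is $o_{\mathbb P}(1)$, and its second is the left side of (16). Hence $Q_p\mathcal V'=\Pi_k^{(p)}\mathcal V'+o_{\mathbb P}(1)$, which advances the induction on $p$. At $p=P$ we obtain $\mathcal X_k=\mathcal Y_k+o_{\mathbb P}(1)$. ∎

## Appendix B. Proofs of Lemma 3 and Theorem 7

We use two facts about an $m\times n$ standard Gaussian matrix $\mathbf G$ with $m\le n$.

- Its singular values lie in $[\sqrt n-\sqrt m-t,\ \sqrt n+\sqrt m+t]$ with probability at least $1-2e^{-t^2/2}$ [6, Th. II.13].
- For an independent unit vector $\mathbf z$, the variable $1/\mathbf z^T(\mathbf G\mathbf G^T)^{-1}\mathbf z$ has the law $\chi^2_{n-m+1}$ [14, Th. 3.2.12].

*Proof of Lemma 3.* The bound on $\|\mathbf A\|$ follows from the first fact. Fix $\Pi=\mathbf U\mathbf U^T$, where $\mathbf U$ is a Kronecker product of $P$ matrices of size $N\times R$ with orthonormal columns. Put $d=R^P$ and

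$$\mathbf B=\mathbf A\mathbf U,\qquad \mathbf f=\mathbf e+\mathbf A(I-\Pi)\mathcal X^\star.$$

These are independent. With $\mathbf B^+$ denoting the pseudoinverse,

$$\mathcal Z_\Pi=\Pi\mathcal X^\star+\mathbf U\mathbf B^+\mathbf f,\qquad J(\mathcal Z_\Pi)=\|\mathbf f-\mathbf B\mathbf B^+\mathbf f\|^2.$$

The singular values of $\mathbf B$ are at least $\frac34|1-\sqrt\gamma|$, except with probability $2\exp(-cN^{P-8/9})$. Gaussian concentration gives $\|\mathbf f\|=(1+O(N^{-1/4}))\sigma_\Pi$, except with probability $2\exp(-cN^{P-1/2})$.

If $d>M$, the residual vanishes and $\|\mathbf B^+\mathbf f\|^2/\|\mathbf f\|^2$ has the law of $M/\chi^2_{d-M+1}$. If $d<M$, rotational invariance lets us replace $\mathbf f/\|\mathbf f\|$ by $\boldsymbol\xi/\|\boldsymbol\xi\|$, where $\boldsymbol\xi$ is an independent standard Gaussian vector. Given $\mathbf B$, the vector $\mathbf B^+\boldsymbol\xi$ is Gaussian with covariance $(\mathbf B^T\mathbf B)^{-1}$. Therefore

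$$\|\boldsymbol\xi\|^2\sim\chi^2_M,\qquad \|\boldsymbol\xi-\mathbf B\mathbf B^+\boldsymbol\xi\|^2\sim\chi^2_{M-d},\qquad \|\mathbf B^+\boldsymbol\xi\|^2\sim M\chi^2_d/\chi^2_{M-d+1}.$$

Each chi-square variable has at least $cN^{P-4/9}$ degrees of freedom. It lies within a factor $1\pm N^{-1/4}$ of its mean, except with probability $2\exp(-cN^{P-17/18})$. This proves the claims for one projector, with failure probability at most $C\exp(-cN^{2+1/18})$.

Now take a net of mesh $\eta=N^{-2\log N}$, in operator norm, for each factor of $\mathbf U$. Over all ranks this gives at most $\exp(CN^2\log^2N)$ points, so the union bound applies.

Moving from a net point to a nearby $\mathbf U$ changes $\mathbf B$ by at most $C\eta$, which proves (a). It changes $\mathbf f$ and $\sigma_\Pi$ by at most $C\eta\bar\sigma$. By (a) and the formula for the pseudoinverse of a full-rank matrix, it changes $\mathbf B^+$ by at most $CN^2\eta$. The square roots of the left sides of (b) and (c) thus change by at most $CN^2\eta\bar\sigma\le CN^{2-\log N}\sigma$, which is negligible. For $\gamma>1$, (c) follows directly from (a). ∎

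*Proof of Theorem 7.* Put $h=T^{-1/3}\ge N^{-4/9}$ and $s_0=\frac12\min\{1,\bar\gamma-1\}$. For $|s|\le s_0$, let $k(s)$ be the first $k$ with $\gamma(R_k)\ge1+s$.

For $k\le T$ we have $\gamma(R_k)=\bar\gamma(k/T)^P+O(1/N)$. Moreover, $1/T+1/N\le2T^{-3/4}$, which is much smaller than $h$ when $T\ge C$. Hence $k(s)\le T$ and

$$\gamma(R_{k(s)})\le1+s+h/2,\qquad c(s'-s)T\le k(s')-k(s)\le C(s'-s)T\quad\text{if }s'-s\ge h. \tag{17}$$

By (7), $J_k$ is nonincreasing, and $J_0=\|\mathbf y\|^2\le C\bar\sigma^2$.

*Step 1: before the threshold.* Let $h\le s\le s_0/2$ and $k(-2s)\le k<k(-s)$. Then $s<1-\gamma(R_k)\le2s$. Write $\mathcal Z=\mathcal Z_{\Pi_k}$. The normal equations give $\Pi_k\mathcal G_{k+1}=\Pi_k\mathbf A^T\mathbf A(\mathcal Z-\mathcal X_k)$. By Lemma 3(a) and (c),

$$\|\Pi_k\mathcal G_{k+1}\|^2\ge cs^2\|\mathbf A(\mathcal Z-\mathcal X_k)\|^2=cs^2(J_k-J(\mathcal Z))\ge cs^2(J_k-4s\bar\sigma^2).$$

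By (7), each such iteration multiplies $(J_k-4s\bar\sigma^2)_+$ by at most $e^{-cs^2}$. Using (17),

$$J_{k(-s)}\le4s\bar\sigma^2+e^{-cs^3T}J_{k(-2s)}.$$

Let $m$ be the largest integer with $2^mh\le s_0$, and put $u_j=J_{k(-2^jh)}/(2^jh\bar\sigma^2)$. Then $u_m\le C$, and $u_j\le4+2e^{-c8^j}u_{j+1}$ for $0\le j<m$. The products $\prod_{i<j}2e^{-c8^i}$ are summable over $j$, so $u_0\le C$. That is,

$$J_{k(-h)}\le Ch\bar\sigma^2. \tag{18}$$

At $k=k(-h)$ we have $h/2\le1-\gamma(R_k)\le h$. Lemma 3(a) gives $\|\mathcal X_k-\mathcal Z_{\Pi_k}\|^2\le CJ_k/h^2$. Together with Lemma 3(b) and (18), this yields

$$\|\mathcal X_{k(-h)}-\mathcal X^\star\|^2\le C\bar\sigma^2/h. \tag{19}$$

*Step 2: after the threshold.* We use the finite-length argument for descent methods, as in [1]. Let $h\le s\le s_0/2$ and $k\ge k(s)$. The range of $\Pi_k$ contains that of a projector in $\mathcal P_{R_{k(s)}}$. Applying Lemma 3(a) to this projector gives $\|\Pi_k\mathcal G_{k+1}\|\ge cs\sqrt{J_k}$.

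By (7), $J_{k+1}\le e^{-cs^2}J_k$. By (7) and the arithmetic–geometric mean inequality,

$$cs\sqrt{J_k}\,\|\Delta_{k+1}\|\le J_k-J_{k+1}\le2\sqrt{J_k}\big(\sqrt{J_k}-\sqrt{J_{k+1}}\big).$$

If $J_k=0$, then (7) forces $\Delta_{k+1}=0$. In either case, summation gives

$$\sum_{l>k}\|\Delta_l\|\le C\sqrt{J_k}/s\qquad(k\ge k(s)). \tag{20}$$

The run therefore converges to a tensor with zero residual. By (17) and (18),

$$J_{k(2s)}\le Cs\,e^{-cs^3T}\bar\sigma^2. \tag{21}$$

Combining (20) and (21) proves (a), for all $h\le s\le s_0/2$.

*Step 3: the lower bound.* Let $k=k(2s)$ and $\Pi=\Pi_k$, so that $2s\le\gamma(R_k)-1\le3s$. By Lemma 3(a), the range of $\Pi$ contains a solution $\mathcal X'$ of $\mathbf A\mathcal X'=\mathbf y$ with $\|\mathcal X'-\mathcal X_k\|\le C\sqrt{J_k}/s$. By the definition of $\mathcal Z_\Pi$ and Lemma 3(b),

$$\|\mathcal X'-\mathcal X^\star\|\ge\|\mathcal Z_\Pi-\mathcal X^\star\|\ge\sigma/(2\sqrt s).$$

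With (20) and (21), we obtain for every $l\ge T$

$$\|\mathcal X_l-\mathcal X^\star\|\ge s^{-1/2}\big(\sigma/2-Ce^{-cs^3T}\bar\sigma\big).$$

Choose $s=C_1(L/T)^{1/3}$, with a constant $C_1\ge1$ large enough that the subtracted term is at most $\sigma/4$. The hypothesis $T\ge CL$ ensures $s\le s_0/2$. This proves (b).

*Step 4: the upper bound.* If all $\mu_k\le1/\kappa$, then $\|\Delta_k\|^2\le C(J_{k-1}-J_k)$. By the Cauchy–Schwarz inequality, (17), and (18),

$$\|\mathcal X_{k(h)}-\mathcal X_{k(-h)}\|^2\le ChT\,J_{k(-h)}\le Ch^2T\bar\sigma^2=C\bar\sigma^2/h.$$

By (20) with $s=h$, we also have $\|\mathcal X_l-\mathcal X_{k(h)}\|^2\le C\bar\sigma^2/h$ for all $l\ge k(h)$. Together with (19), these bounds prove (c). ∎

## Appendix C. Proofs of Theorem 2 and Proposition 8

Let $H_k$ be the Hilbert space of square-summable functions on words with letters at most $k$. On $H_k$, the operator $\sum_{j\le k}\sqrt{\delta_j}\,\ell_j$ is $\sqrt{\gamma_k}$ times an isometry. The restriction $F_k$ of $F$ to $H_k$ thus satisfies

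$$(1-\sqrt{\gamma_k})\|x\|\le\|F_kx\|\le(1+\sqrt{\gamma_k})\|x\|,\qquad \mu\|F_k\|^2\le2\mu(1+\bar\gamma)<2. \tag{22}$$

For a profile that reaches $a$ at iteration $T$, define

$$\psi(j_1\cdots j_m)=\bar\gamma^{-m}\sqrt{\delta_{j_1}\cdots\delta_{j_m}},\qquad \psi(\emptyset)=1.$$

Since $\sum_j\delta_j=\bar\gamma$, we have $\psi\in H_T$, $F\psi=0$, and $\|\psi\|^2=\bar\gamma/(\bar\gamma-1)$.

*Proof of Theorem 2.* For $\iota=1$, recursion (4) reads $x_k=(I-\mu F_k^*F_k)x_{k-1}$. By (22), every step is nonexpansive, and those with $\gamma_k\le1/2$ contract by a factor $1-c$. There are at least $cT$ such steps when $T\ge C$, so $b_k\le e^{-cT}$.

For $k\ge T$, the identity $F_k\psi=0$ gives $\langle\psi,x_k\rangle=\langle\psi,x_{T-1}\rangle$. By Lemma 9, this is at least $(1-\mu)^{T-1}$. The Cauchy–Schwarz inequality proves (5).

To bound $v_k$, run (11) on a deterministic flag along the profile (3), with $\mathcal X^\star=\mathcal X^\circ=0$ and $\|\mathbf e\|=1$. With probability tending to one,

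$$\mu\|\mathbf A\Pi_T\|^2\le\beta':=2\mu(1+\bar\gamma)<2,$$

because $(1+\sqrt{\bar\gamma})^2<2(1+\bar\gamma)$. The increments of this run are $\Delta_k=\mu\Pi_k\mathcal G_k$, so

$$J_{k-1}-J_k\ge(2-\beta')\mu^{-1}\|\Delta_k\|^2=(2-\beta')\mu\|\Pi_k\mathcal G_k\|^2.$$

It is therefore a descent run with $\kappa=\min\{\mu,1-\beta'/2\}$. Theorem 7 applies with $\sigma=\bar\sigma=L=1$, and gives $cT^{1/3}\le\|\mathcal Y_k\|^2\le CT^{1/3}$ for $k\ge T\ge C$. By (12), $\|\mathcal Y_k\|^2\to v_k$ in probability, which proves (6). ∎

*Proof of Proposition 8.* The bound on $b_k$ follows from (22), as above.

For $\iota=0$, write $x_k=1_\emptyset+z_k$. Recursion (4) is gradient descent on $\frac12\|F(1_\emptyset+z)\|^2$ over the functions $z\in H_k$ that vanish at $\emptyset$. Its steps are nonexpansive by (22).

For $k<T$ it has the fixed point $z^*$ which equals $\gamma_1^{m/2}$ on the word consisting of $m\ge1$ ones, and vanishes elsewhere. Since $z_0=0$,

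$$\|z_{T-1}\|^2\le4\|z^*\|^2=\frac{4\gamma_1}{1-\gamma_1}.$$

For $k\ge T$ the iteration stays in $H_T$, does not depend on $k$, and has the fixed point $\psi-1_\emptyset$. Let $\Theta$ be the orthogonal projector onto $\{z\in H_T: z(\emptyset)=0,\ Fz=0\}$. By (22) and the spectral theorem,

$$z_k\to\Theta z_{T-1}+(I-\Theta)(\psi-1_\emptyset).$$

The two terms are orthogonal, and $\|\psi-1_\emptyset\|^2=1/(\bar\gamma-1)$. Since $v_k=\|z_k\|^2$, the result follows. ∎
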